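# What a Dataloop Leaves Behind: Sharp Rates for Idealized Refinement with Self-Trained Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Ambient Dataloops refines a corrupted dataset with a diffusion model trained on that dataset. Its guarantee, that noising and denoising contracts KL divergence, needs a score close to that of the *clean* distribution. We determine what happens when the score is that of the *training mixture*. We study an idealized loop with a fixed clean fraction, a fixed added variance $h$, and a clean law with log-Sobolev constant $C$.

With exact training, the loop never increases the KL divergence or the total variation distance to the clean law, and it converges in total variation. What survives $L$ loops is essentially the mass that a detector can flag through the noise with error rates of order $1/L$. From KL divergence $K$, the worst-case total variation error is $(\kappa+o(1))K/\log L$, where $\kappa=C/(\sqrt{C+h}+\sqrt h)^2$. Under a Rényi bound of order $\alpha>1$, the rate is polynomial with an explicit exponent for $\alpha<1+C/h$, and geometric for $\alpha>1+C/h$. Product corruptions need exponentially many loops in the dimension, whereas the clean score needs logarithmically many. With error $\xi$ per loop, the best worst-case accuracy is $(\kappa+o(1))K/\log(1/\xi)$. Mixtures of two Gaussians attain all the worst-case rates.

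## 1 Introduction

Training sets often contain a small clean part and a large part with unknown defects. Rodriguez-Munoz et al. (2026a), henceforth RM, propose to repair the large part with a diffusion model trained on the data, and then to train again. Their Lemma 4.2 shows that one noise-and-denoise step contracts the KL divergence to the clean law, up to an additive term. That term measures the distance from the model's score to the clean score.

The estimator they then propose for this step is fitted to clean and corrupted samples together. Even with unlimited data, it learns the score of the mixture. The additive term therefore contains the corruption that the step is meant to remove. This leaves a question open: *how fast can a model clean a dataset whose defects it has learned?*

We answer it with matching upper and lower bounds. The starting point is an identity. In distribution, denoising with the mixture's score is the same as denoising with the clean score and then discarding the result, unless a coin comes up heads. The probability of heads is the Bayes probability that the noised sample is clean. Self-training thus always moves in the right direction, but it rarely touches a sample that is recognizably corrupted.

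The table gives the resulting worst-case total variation error after $L$ exact loops, for a clean law with log-Sobolev constant $C$.

| Initial corruption | Clean score (Chen et al., 2022) | Self-trained score (this paper) |
|---|---|---|
| KL at most $K$ | $e^{-\Omega(L)}$ | $(\kappa+o(1))K/\log L$ |
| Bounded Rényi, $1<\alpha<1+C/h$ | $e^{-\Omega(L)}$ | $L^{-\beta+o(1)}$, with $\beta$ in (4) |
| Bounded Rényi, $1+C/h<\alpha<\infty$ | $e^{-\Omega(L)}$ | $e^{-\Theta(L)}$ |

So the accuracy assumption in RM's lemma can be dropped entirely if one only wants convergence. Once it is dropped, no uniform KL contraction holds, for any number of loops.

## 2 Background and Related Work

**Noising and denoising.** We identify laws on $\mathbb R^d$ with their densities. Let $P$ denote convolution with $\mathcal N(0,hI)$. Adding this noise to a sample from $\mu$, and running the exact reverse diffusion of a model $m$, gives the law

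$$R_m\mu=m\cdot P\!\left[\frac{P\mu}{Pm}\right].\tag{1}$$

A law $p$ satisfies LSI($C$) if $\mathrm{Ent}_p(f^2)\le 2C\,\mathbb E_p|\nabla f|^2$ for all bounded Lipschitz $f$. This inequality tensorizes, holds for $\mathcal N(0,CI)$, and implies $\mathrm{Var}_pf\le C\,\mathbb E_p|\nabla f|^2$ (Bakry et al., 2014).

For $\alpha>1$ put $\alpha'=\alpha/(\alpha-1)$. The Rényi divergence is $D_\alpha(q\|p)=\alpha'\log\|q/p\|_{L^\alpha(p)}$, and $D_1=\mathrm{KL}$.

**Guarantees with the clean score.** The map $R_p$ is the proximal sampler of Lee et al. (2021). Under LSI($C$), Chen et al. (2022, Theorem 3) prove the sharp bound

$$\mathrm{KL}(R_p^Lq\,\|\,p)\le(1+h/C)^{-2L}\,\mathrm{KL}(q\|p).\tag{2}$$

RM's Lemma 4.2 allows an inexact score, with the error measured against that of $p$.

**Training on a model's own outputs.** Bertrand et al. (2024) prove local stability for retraining on real and freshly generated data, and Gillman et al. (2024) add an external corrector. EM-type methods (Lu et al., 2025; Hosseintabar et al., 2025) assume a known corruption channel. Rodriguez-Munoz et al. (2026b) correct the data with a separately trained transport map.

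The closest dynamics we know of is the Jensen–Shannon gradient flow, which is formally the $h\to0$ limit of our loop with clean fraction $1/2$. Huang and Zhang (2023) prove that its solutions with bounded density ratio converge in $L^1$, and their theorem gives no rate. To our knowledge, no rates were known for the loop below.

**Borrowed ideas.** The intuition that scores cannot correct isolated components appears in Wenliang and Kanagawa (2020). Our polynomial upper bound follows the pattern of weak Poincaré inequalities (Röckner and Wang, 2001). Other standard tools are credited where they are used.

## 3 Method

**Problem Setting.** We follow Section 4 of RM. Fix two noise levels $t<t'$ whose variances differ by $h>0$. Let $p>0$ and $q$ be the clean and corrupted densities at level $t$. Let $\lambda=n_1/(n_1+n_2)\in(0,1)$ be the clean fraction. Subscripts on $q$ will count loops.

**Algorithm.** Starting from $q_0=q$, repeat two steps.

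- **Model Training.** Fit the current dataset, obtaining $m_\ell=\lambda p+(1-\lambda)q_\ell$.
- **Dataset Restoration.** Noise and denoise its corrupted part, obtaining $q_{\ell+1}=R_{m_\ell}q_\ell$.

We call this the *exact loop*. One iteration is RM's Algorithm C with their map $f_{t',t}$, driven by the infinite-sample version of the mixture score in their paragraph on learning errors. More generally, a sequence of densities is a *$\xi$-accurate run* if $\mathrm{TV}(q_{\ell+1},R_{m_\ell}q_\ell)\le\xi$ for every $\ell$.

**Potential limitations.** Iterating at fixed $(t,t')$ is our formalization of RM's theoretical setting. Their implemented Algorithm 1 differs in three ways:

1. It restores the original data each time. Proposition 4(iii) covers this at fixed noise levels.
2. It lowers $t$, so part of each reverse path uses a score that only clean data trained.
3. It uses a neural network, whose inductive bias may help.

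We do not analyze the last two features, and our results do not contradict RM's experiments.

## 4 Theoretical Modeling

All proofs are in Appendix A.

**The loop never hurts.** Let

$$c_\ell=\frac{\lambda Pp}{Pm_\ell}$$

be the posterior probability that a noised training sample is clean. Up to class balance, this is the ideal annotation classifier of Ambient Omni (Daras et al., 2025).

For $c:\mathbb R^d\to[0,1]$, define a Markov kernel $T_c$ as follows. From $x$, draw $Y\sim\mathcal N(x,hI)$. With probability $c(Y)$, output a posterior sample given $Y$ under the *clean* prior $p$. Otherwise output $x$.

**Lemma 1 (Self-training is a lazy clean-score step).** *We have $R_{m_\ell}q_\ell=T_{c_\ell}q_\ell$, and $T_cp=p$ for every $c$. Hence every $f$-divergence from $q_\ell$ to $p$ is nonincreasing along the exact loop.*

**What survives $L$ loops.** View a set $B$ as a detector that flags a noised sample when it lands in $B$. The *core* of $B$ consists of the points that it misses with probability at most $1/N$:

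$$S_N(B)=\{x:\ P1_{B^c}(x)\le1/N\}.$$

Define the *detectable mass*

$$\Psi(N)=\sup\{\,q(S_N(B)):\ Pp(B)\le1/N\,\}.\tag{3}$$

This is the largest fraction of the original corrupted data that can be flagged with both error rates at most $1/N$. It is nonincreasing in $N$, equals $1$ for $N\le1$, and tends to $0$ as $N\to\infty$.

**Theorem 2 (The error on every instance).** *For every $\epsilon>0$ there is $a=a(\epsilon,\lambda,C,h)$ with the following property. In every dimension, for every $p$ satisfying LSI($C$), every $q$ and every $L\ge1$, the exact loop obeys*

$$\Psi(aL)-\epsilon\ \le\ \mathrm{TV}(q_L,p)\ \le\ \Psi(L/a)+\epsilon .$$

*In particular, $q_L\to p$ in total variation.*

The loop therefore removes subtle defects first and conspicuous ones last.

**Sharp worst-case rates.** Fix $\lambda,C,h$ and $K>0$. Let $\mathrm{Err}_\alpha(L)$ be the supremum of $\mathrm{TV}(q_L,p)$ for the exact loop, over all dimensions, all $p$ satisfying LSI($C$), and all $q$ with $D_\alpha(q\|p)\le K$. Put

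$$\kappa=\frac{C}{(\sqrt{C+h}+\sqrt h)^2}<1,\qquad \beta=\frac{C(\alpha-1)}{(\sqrt{C+h}-\sqrt{\alpha h})^2}.\tag{4}$$

**Theorem 3 (Three regimes).** *As $L\to\infty$,*

$$\mathrm{Err}_\alpha(L)=\begin{cases}(\kappa+o(1))\,K/\log L,&\alpha=1,\\[2pt] L^{-\beta+o(1)},&1<\alpha<1+C/h,\\[2pt] e^{-\Theta(L)},&1+C/h<\alpha<\infty.\end{cases}$$

*Moreover, for every fixed $L$, the supremum of $\mathrm{KL}(q_L\|p)$ over the class with $\alpha=1$ equals $K$. All lower bounds hold in dimension one, with $p=\mathcal N(0,C)$ and $q=(1-\delta)p+\delta\,\mathcal N(z,C)$ for suitable $\delta,z$ depending on $L$.*

The KL statement rules out the natural strengthening of RM's Lemma 4.2 in which the score error is measured against the training distribution. That error is zero in the exact loop, and still no contraction factor below one is valid.

**High dimension.** Slow cleaning also occurs outside the worst case. Let

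$$\omega=\int c_0\,Pq,\qquad b=\int\sqrt{Pp\,Pq}.$$

Here $\omega$ is the average "clean" probability that the classifier assigns to noised corrupted data before any loop is run. The next result needs no log-Sobolev assumption.

**Proposition 4 (Distinguishable data barely move).** *We have $\omega\le\frac b2\sqrt{\lambda/(1-\lambda)}$, and the following hold.*

*(i) The exact loop satisfies $\mathrm{TV}(q_L,q)\le L\omega$.*

*(ii) Run the loop on $n_1$ samples from $p$ and $n_2$ samples from $q$, all independent. Take each model to be the current empirical measure, so that its scores are those of a kernel density estimate. After $L$ loops, the expected fraction of the $n_2$ restored points that are exact copies of original corrupted points is at least $1-L\omega$.*

*(iii) If every loop restores the original data, so that $q_{\ell+1}=R_{m_\ell}q$, then for all $L$,*

$$\mathrm{TV}(q_L,p)\ge1-b-\frac{\sqrt b}{2(1-\lambda)}.$$

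Let $L_{1/2}$ be the first $L$ at which the exact loop reaches $\mathrm{TV}(q_L,p)\le1/2$.

**Corollary 5 (Exponentially many loops).** *Fix $\lambda,C,h$.*

*(i) Let $p=\bar p^{\otimes d}$ and $q=\bar q^{\otimes d}$, where $\bar p$ satisfies LSI($C$) and $0<\mathrm{KL}(\bar q\|\bar p)<\infty$. As $d\to\infty$,*

$$e^{\Omega(d)}\le L_{1/2}\le e^{(\kappa+o(1))\mathrm{KL}(q\|p)}.$$

*(ii) If $p=\mathcal N(0,CI)$, $q=\mathcal N(z,CI)$ and $|z|\to\infty$, then $L_{1/2}=e^{(\kappa+o(1))\mathrm{KL}(q\|p)}$.*

By (2), the clean score needs only $O(\log\mathrm{KL}(q\|p))$ steps in both cases.

**Learning Errors.** A mistake made in one loop becomes training data in the next, and can be as hard to remove as the original corruption. Let $\mathrm{Err}(L,\xi)$ be defined like $\mathrm{Err}_1(L)$, with the supremum also taken over $\xi$-accurate runs.

**Theorem 6 (Too few loops and too many).** *Fix $\lambda,C,h,K$. If $L\to\infty$ and $L\xi\to0$, then*

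$$\mathrm{Err}(L,\xi)=(1+o(1))\Big(\frac{\kappa K}{\log L}+L\xi\Big).$$

*As $\xi\to0$,*

$$\inf_{L\ge1}\mathrm{Err}(L,\xi)=\frac{(\kappa+o(1))K}{\log(1/\xi)}.$$

The worst-case error first falls and then rises with the number of loops. Halving its minimum requires squaring the per-loop error.

## 5 Conclusions and Future Work

In the idealized loop, a model can clean its own training set without any initial closeness to the clean score. The number of loops it needs is governed by how reliably the corruption can be detected through the noise. More noise is far more effective than more loops: $\kappa\sim C/(4h)$ for large $h$, so in the KL regime doubling $h$ does about as much as squaring $L$.

To beat these rates, a guarantee for Ambient Dataloops must use something beyond the mixture score, such as the noise levels reserved for clean data or the network's inductive bias. Quantifying either effect remains open.

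## References

- Aida, Masuda, Shigekawa (1994). Logarithmic Sobolev inequalities and exponential integrability. *J. Funct. Anal.* 126.
- Bakry, Gentil, Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- Bakry, Ledoux (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123.
- Bertrand, Bose, Duplessis, Jiralerspong, Gidel (2024). On the stability of iterative retraining of generative models on their own data. *ICLR.*
- Chen, Chewi, Salim, Wibisono (2022). Improved analysis for a proximal algorithm for sampling. arXiv:2202.06386.
- Daras, Rodriguez-Munoz, Klivans, Torralba, Daskalakis (2025). Ambient Diffusion Omni: Training good models with bad data. arXiv:2506.10038.
- Dempster, Laird, Rubin (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39.
- Gillman et al. (2024). Self-correcting self-consuming loops for generative model training. *ICML.*
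- Hosseintabar et al. (2025). DiffEM: Learning from corrupted data with diffusion models via expectation maximization. arXiv:2510.12691.
- Huang, Zhang (2023). GANs as gradient flows that converge. *JMLR*; arXiv:2205.02910.
- Klartag, Ordentlich (2024). The strong data processing inequality under the heat flow. arXiv:2406.03427.
- Lee, Shen, Tian (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT.*
- Lu, Wu, Yu (2025). Stochastic forward–backward deconvolution. arXiv:2502.05446.
- Röckner, Wang (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* 185.
- Rodriguez-Munoz, Daspit, Klivans, Torralba, Daskalakis, Daras (2026a). Ambient Dataloops: Generative models for dataset refinement. arXiv:2601.15417.
- Rodriguez-Munoz, Klivans, Torralba, Daskalakis, Daras (2026b). Self-cleaning diffusion models. arXiv:2612.09537.
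- Wenliang, Kanagawa (2020). Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087.

## A Proofs for Section 4

Write $v=C+h$. Under $\mathbb E_\mu$ we have $X\sim\mu$ and $Y\mid X\sim\mathcal N(X,hI)$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $\lambda,C,h$, and on $\theta,\alpha,K$ where these appear. They never depend on $d,p,q$.

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. We use

$$\tfrac12e^{-(x+2)^2/2}\le\bar\Phi(x)\le e^{-x^2/2}\qquad(x\ge0).\tag{5}$$

### A.1 One step

*Proof of Lemma 1.* By definition,

$$T_c\mu=\mu\,(1-Pc)+p\,P[c\,P\mu/Pp],$$

so $T_cp=p$. Now let $m=\lambda p+(1-\lambda)\mu$ and $c=\lambda Pp/Pm$. Then $1-c=(1-\lambda)P\mu/Pm$. Splitting the factor $m$ in (1) gives

$$R_m\mu=p\,P[\lambda P\mu/Pm]+\mu\,P[1-c]=T_c\mu .$$

Monotonicity follows from the data processing inequality. ∎

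Since $c\,P\mu\le\frac\lambda{1-\lambda}Pp$, the identity gives two bounds, the second for any sets $S$ and $B$:

$$R_m\mu\le\mu+\tfrac{\lambda}{1-\lambda}\,p,\tag{6}$$

$$(R_m\mu)(S)\ge\Big(1-\sup_SP1_{B^c}\Big)\mu(S)-\tfrac\lambda{1-\lambda}Pp(B).\tag{7}$$

For (7), note that the mass leaving $S$ is at most $\int c\,P(\mu1_S)$. Bound the integrand by $P(\mu1_S)$ on $B^c$ and by $c\,P\mu$ on $B$.

### A.2 Three lemmas

The upper bounds have three ingredients. A bounded potential decreases, so some loop makes little progress. At such a loop, the remaining corruption lies in the core of an accurate detector. The log-Sobolev inequality then shows that this core has very small clean mass.

For a law $\mu$, let $m=\lambda p+(1-\lambda)\mu$ and define

$$w=\frac pm,\qquad W=\frac{Pp}{Pm},\qquad G(\mu)=\mathrm{KL}(p\|m),\qquad \mathcal E(\mu)=\mathbb E_m\big(w(X)-W(Y)\big)^2 .$$

Then $0<w,W\le1/\lambda$, $W(Y)=\mathbb E_m[w(X)\mid Y]$, and $0\le G\le\log(1/\lambda)$. Since $m/p\ge\lambda$, we also have $|G(\mu)-G(\mu')|\le\frac2\lambda\mathrm{TV}(\mu,\mu')$.

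**Lemma A.1 (Descent).** $G(\mu)-G(R_m\mu)\ge\frac\lambda4\,\mathcal E(\mu)$.

*Proof.* Because $R_mm=m$, the next mixture is

$$m'=m+\lambda p-\lambda R_mp=m\,(1+\lambda w-\lambda PW).$$

Put $g=\lambda w(X)$ and $\bar g=\lambda W(Y)$, both in $(0,1]$. Jensen's inequality gives

$$G(\mu)-G(R_m\mu)=\mathbb E_p\log\frac{m'}m\ge\mathbb E_p\log(1+g-\bar g)=\frac1\lambda\mathbb E_m\big[g\log(1+g-\bar g)\big].$$

Fix $\bar g$ and let $s=1+g-\bar g\in[g,2]$. The function $g\mapsto g\log s$ vanishes at $g=\bar g$, and its second derivative is $2/s-g/s^2\ge1/s\ge1/2$. As $\mathbb E_m[g\mid Y]=\bar g$, the last expectation is at least $\frac14\mathbb E_m(g-\bar g)^2=\lambda^2\mathcal E/4$. ∎

**Lemma A.2 (Little progress yields a detector).** *Let $p$ satisfy LSI($C$). Put $B=\{W<1/2\}$, $H=\{w<1/4\}$ and $M=m(H)$. Then:*

*(a) $Pp(B)\lesssim\mathcal E$.*

*(b) $M\le m(S_N(B))+16N\mathcal E$ for every $N>0$.*

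*(c) $(1-\lambda)\,\mathrm{TV}(\mu,p)\le M+O(\sqrt{\mathcal E})$.*

*(d) $M/3\le G\lesssim M+\mathcal E$.*

*Proof.* We first recall a known correlation bound (see Chen et al., 2022; Klartag and Ordentlich, 2024). For bounded $F$, Gaussian integration by parts and Cauchy–Schwarz give $|\nabla PF(x)|^2\le\mathrm{Var}(F(Y)\mid X=x)/h$. By the Poincaré inequality and the law of total variance,

$$\mathrm{Var}_p(PF)\le\tfrac Ch\big(\mathrm{Var}_pF(Y)-\mathrm{Var}_p(PF)\big).$$

Thus $\mathrm{Var}_p(PF)\le\frac Cv\mathrm{Var}_pF(Y)$. For square-integrable $f$ and $F$ it follows that

$$\mathrm{Cov}_p(f(X),F(Y))^2\le\tfrac Cv\,\mathrm{Var}_pf(X)\,\mathrm{Var}_pF(Y).\tag{8}$$

Since $m\ge\lambda p$, this yields

$$\mathcal E\ge\lambda\big(1-\sqrt{C/v}\big)\big(\mathrm{Var}_pw(X)+\mathrm{Var}_pW(Y)\big).\tag{9}$$

Also $\bar w:=\mathbb E_pw=\mathbb E_mw^2\ge1$, and likewise $\mathbb E_pW(Y)\ge1$.

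(a) Apply Chebyshev's inequality to $W(Y)$ and use (9).

(b) If $X\in H$ and $Y\notin B$, then $W(Y)-w(X)>1/4$. Hence $\int_Hm\,P1_{B^c}\le16\mathcal E$. Outside $S_N(B)$ we have $P1_{B^c}>1/N$.

(c) Outside $H$ we have $m\le4p$. So $\mathrm{TV}(m,p)=\mathbb E_m(1-w)_+\le M+4\,\mathbb E_p|w-\bar w|$. Now use (9) and $\mathrm{TV}(m,p)=(1-\lambda)\mathrm{TV}(\mu,p)$.

(d) With $u=1/w$ we have $G=\mathbb E_p[u-1-\log u]$. The integrand is nonnegative, and is at least $u/3$ when $u\ge4$. This proves $G\ge M/3$. In the other direction,

$$G\le\bar w-1=\mathbb E_m(w-1)^2\le M+4\,\mathrm{Var}_pw+4(\bar w-1)^2 .$$

Finally, $1=\mathbb E_mw\ge\bar w(1-M)-4\,\mathbb E_p|w-\bar w|$, so $\bar w-1\le M/\lambda+O(\sqrt{\mathcal E})$. Substitute this into the last term and use $M\le1$. ∎

**Lemma A.3 (Cores are rare).** *Let $p$ satisfy LSI($C$) and let $\theta\in(0,1)$. There is $\Gamma_0(\theta,C,h)$ such that, whenever $\Gamma\ge\Gamma_0$, $\Lambda\ge0$ and $Pp(B)\le e^{-\Gamma}$,*

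$$p\big(S_{2e^\Lambda}(B)\big)\le\exp\Big(-\frac\theta C\big(\sqrt{v\Gamma}+\sqrt{h\Lambda}\big)^2\Big).$$

*Proof.* If $B$ is null, the core is empty. Otherwise $0<P1_B<1$ everywhere.

*Step 1: reduction to one dimension.* The function $g=\sqrt h\,\Phi^{-1}(P1_B)$ is 1-Lipschitz (Bakry and Ledoux, 1996). Indeed, among sets of a given Gaussian measure, a half-space maximizes the first moment in a given direction. This gives $\sqrt h\,|\nabla P1_B|\le\Phi'(\Phi^{-1}(P1_B))$.

Let $V=g(X)+\sqrt h\,\zeta$, where $X\sim p$ and $\zeta\sim\mathcal N(0,1)$ are independent. Then $\Pr(V\ge0)=Pp(B)\le e^{-\Gamma}$. By tensorization, the law of $V$ satisfies LSI($v$).

*Step 2: the tail of $V$.* Fix $s\in(0,1)$ and put $y=\sqrt{2v\Gamma}$. We claim that, for $\Gamma$ large in terms of $s$ and $v$,

$$\Pr(V\ge r)\le e^{-s(y+r)^2/(2v)}\qquad\text{for all }r\ge1.\tag{10}$$

We add a cutoff to Herbst's argument (see Aida et al., 1994). Let

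$$\chi(x)=\min(1,x_+),\qquad F(x)=\frac{(y+\min(x_+,r))^2}{2v},$$

so that $F'^2\le2F/v$. For $u\in[0,s]$, let $\psi=\chi e^{uF/2}$ and $I(u)=\mathbb E\psi(V)^2$. For $u>0$, the inequality $(x_1+x_2)^2\le x_1^2/(1-u)+x_2^2/u$ gives

$$2v\,\psi'^2\le\frac{2v}{1-s}\chi'^2e^{uF}+uF\psi^2 .$$

On the other hand,

$$\mathrm{Ent}(\psi^2)=\mathbb E[uF\psi^2]+\mathbb E[e^{uF}\chi^2\log\chi^2]-I\log I.$$

The terms $\mathbb E[uF\psi^2]$ cancel in the log-Sobolev inequality. Both $\chi'$ and $\chi^2\log\chi^2$ vanish outside $[0,1]$ and are bounded by $1$ in absolute value. Therefore

$$I(u)\log\frac1{I(u)}\le\Big(1+\frac{2v}{1-s}\Big)e^{s(y+1)^2/(2v)-\Gamma}.$$

The right side does not depend on $r$ or $u$, and it is below $1/e$ for large $\Gamma$. So $I(u)\ne1/e$ on $(0,s]$. Since $I$ is continuous and $I(0)\le e^{-\Gamma}<1/e$, we get $I(s)<1$. As $I(s)\ge\Pr(V\ge r)\,e^{s(y+r)^2/(2v)}$, this proves (10).

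*Step 3: removing $\zeta$.* On the core we have $\bar\Phi(g/\sqrt h)\le e^{-\Lambda}/2$. By (5), it follows that $g\ge g_0:=(\sqrt{2h\Lambda}-2\sqrt h)_+$ there.

Put $\bar y=y+g_0$ and $r=g_0+\bar yh/C$. Then $y+r=\bar yv/C$, and $r\ge1$ for large $\Gamma$. By independence,

$$p(g\ge g_0)\,\bar\Phi(\bar y\sqrt h/C)\le\Pr(V\ge r).$$

Now (5) and (10) give

$$p(g\ge g_0)\le2\exp\Big(-\frac{sv\bar y^2}{2C^2}+\frac12\Big(\frac{\bar y\sqrt h}C+2\Big)^2\Big)=\exp\Big(-\frac{\bar y^2}{2C}\Big(\frac{sv-h}{C}-o(1)\Big)\Big).$$

The $o(1)$ term vanishes as $\Gamma\to\infty$, uniformly in $\Lambda$. Choose $s$ with $(sv-h)/C>\theta$, and use $\bar y\ge\sqrt{2v\Gamma}+\sqrt{2h\Lambda}-2\sqrt h$. ∎

### A.3 Proof of Theorem 2

*Lower bound.* Let $N\ge2$, $Pp(B)\le1/N$ and $S=S_N(B)$. Since $P1_B\ge1/2$ on $S$, we have $p(S)\le2/N$. This also shows $\Psi(N)\to0$, because $q\ll p$.

By (7), each loop lowers the mass of $S$ by at most $1/((1-\lambda)N)$. Hence

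$$\mathrm{TV}(q_L,p)\ge\Psi(N)-\frac{L+2}{(1-\lambda)N}.$$

Take $N=aL$ with $a$ large.

*Upper bound.* For later use, consider any $\xi$-accurate run with $L\xi\le1$. Summing Lemma A.1 gives

$$\frac\lambda4\sum_{\ell<L}\mathcal E(q_\ell)\le\log\frac1\lambda+\frac2\lambda .$$

So for some constant $A$ there is $\ell<L$ with $\mathcal E(q_\ell)\le A/L$ and $Pp(B)\le A/L$, where $B$ is the set of Lemma A.2 for $\mu=q_\ell$.

Let $S=S_N(B)$. By Lemma 1, each later loop increases the total variation error by at most $\xi$. With Lemma A.2(b,c), this gives

$$\mathrm{TV}(q_L,p)\le q_\ell(S)+(L-\ell)\xi+O\big(p(S)+N/L+L^{-1/2}\big).\tag{11}$$

If $N\le L/A$ and $N$ is large, Lemma A.3 with $\Gamma=\Lambda=\log(N/2)$ gives

$$p(S)\le(N/2)^{-\theta/\kappa}.\tag{12}$$

Now take $\xi=0$, $\theta\in(\kappa,1)$ and $N=L/a$ with $a\ge A$. Then $B$ is admissible in (3), so (6) gives $q_\ell(S)\le\Psi(N)+O(L\,p(S))$. By (12), $L\,p(S)\to0$ as $L\to\infty$.

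Choose $a$ so that the $O(N/L)$ term in (11) is at most $\epsilon/2$. The upper bound then holds for all $L\ge L_0(\epsilon,\lambda,C,h)$. Increasing $a$ only weakens both bounds. Once $a\ge L_0$, the remaining values of $L$ have $\Psi(L/a)=1$. ∎

### A.4 Upper bounds in Theorems 3 and 6

**The case $\alpha=1$.** Take $N=2L^\theta$ in (11) and (12), so that $p(S)\le L^{-\theta^2/\kappa}$ for large $L$. Put $k=(\theta^3/\kappa)\log L$ and

$$J(\mu)=\int(\mu-e^kp)_+ .$$

The functional $J$ does not increase under any $T_c$, and it is 1-Lipschitz in total variation. Thus $q_\ell(S)\le J(q)+\ell\xi+e^kp(S)$. Substituting in (11), there is $\gamma>0$ such that

$$\mathrm{TV}(q_L,p)\le\int\big(q-L^{\theta^3/\kappa}p\big)_++L\xi+O(L^{-\gamma}),\tag{13}$$

uniformly in $q$. Since $x\log x-x+1\ge k(x-e^k)_+$, the integral is at most $K/k$. Letting $\theta\uparrow1$ gives

$$\mathrm{Err}(L,\xi)\le\frac{(\kappa+o(1))K}{\log L}+L\xi\qquad(L\xi\le1).$$

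The choice $L=\lfloor1/(\xi\log^2(1/\xi))\rfloor$ gives the upper bound on the infimum in Theorem 6.

**The case $\alpha>1$.** Fix a step of the exact loop and use the notation of Lemma A.2. By Lemma 1, $\|m/p\|_{L^\alpha(p)}\le e^{K/\alpha'}$. Hölder's inequality then gives $m(S)\lesssim p(S)^{1/\alpha'}$ for every set $S$.

If $\mathcal E=0$, then $m=p$ by (9), and there is nothing to prove. Otherwise define $\Gamma$ by $e^{-\Gamma}=A'\mathcal E$, where $A'$ is the constant in Lemma A.2(a). If $\Gamma\ge\Gamma_0$, Lemmas A.2(b) and A.3 give, for every $\Lambda\ge0$,

$$M\lesssim e^{\Lambda-\Gamma}+\exp\Big(-\frac\theta{C\alpha'}\big(\sqrt{v\Gamma}+\sqrt{h\Lambda}\big)^2\Big).\tag{14}$$

If $\Gamma<\Gamma_0$, then $\mathcal E\gtrsim1$ and the bounds on $M$ below hold trivially.

*Above the threshold.* If $\alpha>1+C/h$, then $C\alpha'<v$. Taking $\Lambda=0$ and $\theta=C\alpha'/v$ in (14) gives $M\lesssim\mathcal E$, and hence $G\lesssim\mathcal E$. By Lemma A.1, $G_\ell:=G(q_\ell)$ decays geometrically. By Pinsker's inequality, so does $\mathrm{TV}(q_\ell,p)$.

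*Below the threshold.* If $\alpha<1+C/h$, expanding (4) gives

$$\sqrt{1+\beta}=\frac{\sqrt{\alpha v}-\sqrt h}{\sqrt v-\sqrt{\alpha h}},$$

and hence

$$\big(\sqrt{v(1+\beta)}+\sqrt h\big)^2=C\alpha'\beta.\tag{15}$$

Take $\Lambda=\Gamma/(1+\beta)$ in (14). By (15), $M\lesssim\mathcal E^\tau$ with $\tau=\theta\beta/(1+\beta)$. As $\mathcal E$ is bounded, $G\lesssim\mathcal E^\tau$ too.

Lemma A.1 now gives $G_\ell-G_{\ell+1}\gtrsim G_\ell^{1/\tau}$. By convexity, $G_\ell^{1-1/\tau}$ grows by at least a constant per step, so $G_\ell\lesssim\ell^{-\tau/(1-\tau)}$. Letting $\theta\uparrow1$ gives $G_\ell\le\ell^{-\beta+o(1)}$.

Pinsker's inequality would halve this exponent. We prove instead that, for all $\ell$ and $n$,

$$\mathrm{TV}(m_{\ell+n},p)\le3(n+1)G_\ell+2\Big(1-\frac{\lambda h}{4v}\Big)^n.\tag{16}$$

Taking $n=\lceil\log^2L\rceil$ and $\ell=L-n$ then gives $\mathrm{Err}_\alpha(L)\le L^{-\beta+o(1)}$.

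To prove (16), note that $m_{j+1}=T_{c_j}m_j$ by Lemma 1. Let $\tilde c_j=\max(c_j,\lambda/4)$. Coupling the two coins, and arguing as for the lower bound in Lemma A.2(d), gives

$$\mathrm{TV}(T_{c_j}m_j,T_{\tilde c_j}m_j)\le Pm_j\big(\{Pm_j>4Pp\}\big)\le3\,\mathrm{KL}(Pp\|Pm_j)\le3G_j .$$

Markov kernels do not increase total variation, and $G_j$ is nonincreasing. So replacing $c_j$ by $\tilde c_j$ in the $n$ steps after $\ell$ changes the outcome by at most $3nG_\ell$.

On densities relative to $p$, each $T_{\tilde c_j}$ is self-adjoint in $L^2(p)$ and fixes constants. Its quadratic form is

$$\mathbb E_pf^2-\mathbb E_p\big[\tilde c_j(Y)\,\mathrm{Var}_p(f\mid Y)\big]\ge0.$$

By (8), $\mathbb E_p\mathrm{Var}_p(f\mid Y)\ge\frac hv\mathrm{Var}_pf$. So its norm on mean-zero functions is at most $1-\lambda h/(4v)$.

Finally, split $m_\ell$ into $m_\ell1_H$, which has mass $M\le3G_\ell$, and $m_\ell1_{H^c}\le4p$. After the $n$ modified steps, the second part is within $4(1-\lambda h/(4v))^n$ of $(1-M)p$ in $L^1$. This proves (16). ∎

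### A.5 Lower bounds in Theorems 3 and 6

Let $p=\mathcal N(0,C)$, $\nu=\mathcal N(z,C)$ and $q=(1-\delta)p+\delta\nu$. For $\Lambda>0$ and $\Delta\ge0$, set

$$y=\sqrt{2v(\Lambda+\Delta)},\qquad x_*=y+\sqrt{2h\Lambda},\qquad B=[y,\infty),\qquad S=[x_*,\infty).$$

By (5), $P1_{B^c}\le e^{-\Lambda}$ on $S$, and both $Pp(B)$ and $p(S)$ are at most $e^{-\Lambda-\Delta}$. So (7) becomes

$$(R_{m_\ell}q_\ell)(S)\ge(1-e^{-\Lambda})\,q_\ell(S)-\tfrac\lambda{1-\lambda}e^{-\Lambda-\Delta}.\tag{17}$$

Fix a small $\eta>0$, which is sent to $0$ at the end of each argument.

**The case $\alpha=1$.** Take $\Delta=0$ and $z=(1+\eta)x_*$. Then $x_*^2/(2C)=\Lambda/\kappa$, and $\nu(S)\to1$ as $\Lambda\to\infty$.

Consider the $\xi$-accurate run $q_{\ell+1}=(1-\xi)R_{m_\ell}q_\ell+\xi\nu$, which is the exact loop when $\xi=0$. Iterating (17) gives

$$q_L(S)\ge\nu(S)\big[1-(1-\delta)(1-\xi)^L\big]-\frac{Le^{-\Lambda}}{1-\lambda},\qquad p(S)\le e^{-\Lambda/\kappa}.\tag{18}$$

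For large $\Lambda$, choose

$$\delta=\frac{2CK}{z^2}=\frac{\kappa K}{(1+\eta)^2\Lambda}.$$

By convexity, $\mathrm{KL}(q\|p)\le K$. With $\Lambda=(1+\eta)\log L$ and $L\xi\to0$, (18) gives

$$\mathrm{TV}(q_L,p)\ge(1-o(1))\Big(\frac{\kappa K}{(1+\eta)^3\log L}+L\xi\Big).$$

This proves the first regime of Theorem 3 and the first claim of Theorem 6.

For the infimum in Theorem 6, there are two cases. If $L\le1/\xi$, monotonicity of the exact loop gives

$$\mathrm{Err}(L,\xi)\ge\mathrm{Err}_1(\lceil1/\xi\rceil)=\frac{(\kappa+o(1))K}{\log(1/\xi)}.$$

If $L>1/\xi$, then (18) with $\Lambda=(1+\eta)\log L$ gives $\mathrm{Err}(L,\xi)\ge1-1/e-o(1)$.

For the KL statement in Theorem 3, fix $L$, take $\xi=0$, and let $\Lambda\to\infty$. By (18), $q_L(S)\ge(1-o(1))\delta$. Hence

$$\mathrm{KL}(q_L\|p)\ge q_L(S)\Big(\log\frac{q_L(S)}{p(S)}-1\Big)\ge(1-o(1))\frac{\delta\Lambda}\kappa=\frac{(1-o(1))K}{(1+\eta)^2}.$$

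Lemma 1 gives the matching upper bound $K$.

**The case $\alpha>1$.** Take

$$z=x_*/\alpha,\qquad \delta=\delta_0\,e^{-(\alpha-1)z^2/(2C)},\qquad \delta_0=\min\big(\tfrac12,\ e^{K/\alpha'}-1\big).$$

Since $\|\nu/p\|_{L^\alpha(p)}=e^{(\alpha-1)z^2/(2C)}$, we have $\|q/p\|_{L^\alpha(p)}\le1+\delta_0$, and so $D_\alpha(q\|p)\le K$. As $x_*\to\infty$,

$$q(S)\ge\delta\,\bar\Phi\Big(\frac{(\alpha-1)z}{\sqrt C}\Big)=\exp\Big(-(1+o(1))\frac{x_*^2}{2C\alpha'}\Big).\tag{19}$$

*Below the threshold.* Take $\Lambda=(1+\eta)\log L$ and $\Delta=\beta\Lambda$. By (15), $x_*^2/(2C\alpha')=\Delta$. Iterating (17) and using (19),

$$q_L(S)-p(S)\ge(1-L^{-\eta})\,e^{-(1+o(1))\Delta}-O(L^{-\eta}e^{-\Delta})=L^{-(1+\eta)\beta-o(1)}.$$

*Above the threshold.* Since $q\ge p/2$, Lemma 1 gives $q_\ell\ge p/2$ for all $\ell$. Hence $c_\ell\le\bar c:=2\lambda/(1+\lambda)<1$, and $q_L\ge(1-\bar c)^Lq$. By (19),

$$\mathrm{TV}(q_L,p)\ge(1-\bar c)^Le^{-(1+o(1))x_*^2/(2C\alpha')}-e^{-x_*^2/(2C)}.$$

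As $\alpha'>1$, taking $x_*^2$ to be a large constant multiple of $L$ makes this at least $e^{-O(L)}$. ∎

### A.6 Proofs of Proposition 4 and Corollary 5

*Proof of Proposition 4.* Let

$$\phi(x,y)=\frac{\lambda xy}{\lambda x+(1-\lambda)y}.$$

This multiple of a weighted harmonic mean is jointly concave and increasing in each argument. We have $\omega=\int\phi(Pp,Pq)$. The bound on $\omega$ follows by applying the AM–GM inequality to the denominator.

(i) Put $\sigma_0=q$ and $\sigma_{\ell+1}=\sigma_\ell(1-Pc_\ell)$. By Lemma 1 and induction, $\sigma_\ell\le\min(q,q_\ell)$. The mass lost in step $\ell$ is

$$\int c_\ell\,P\sigma_\ell\le\int\phi(Pp,P\sigma_\ell)\le\omega.$$

So $q$ and $q_L$ share mass at least $1-L\omega$.

(ii) Let $\hat p$ be the clean empirical measure. Let $\sigma_\ell$ be the empirical measure of the $n_2$ restored points, restricted to the original corrupted locations. Almost surely, $\hat p$ gives these locations no mass.

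The algebra of Lemma 1 applies to measures. It gives $\mathbb E[\sigma_{\ell+1}\mid\text{past}]=\sigma_\ell(1-P\hat c_\ell)$, where $\hat c_\ell$ is the empirical version of $c_\ell$. In particular, $\mathbb E\sigma_\ell\le q$. By Jensen's inequality, the expected mass lost in one step is at most

$$\mathbb E\int\phi(P\hat p,P\sigma_\ell)\le\int\phi(Pp,Pq)=\omega.$$

(iii) This variant is an EM iteration (Dempster et al., 1977) for the objective

$$F(m)=\lambda\,\mathrm{KL}(p\|m)+(1-\lambda)\,\mathrm{KL}(Pq\|Pm),$$

and $F(m_0)$ is finite. Since $Pm_{\ell+1}/Pm_\ell=\mathbb E_{m_\ell}[m_{\ell+1}/m_\ell\mid Y]$, Jensen's inequality gives

$$F(m_\ell)-F(m_{\ell+1})\ge\int\big(\lambda p+(1-\lambda)R_{m_\ell}q\big)\log\frac{m_{\ell+1}}{m_\ell}=\mathrm{KL}(m_{\ell+1}\|m_\ell)\ge0 .$$

Applying data processing to the first term of $F$,

$$F(m_L)\ge\lambda\,\mathrm{KL}(Pp\|Pm_0)+(1-\lambda)\,\mathrm{KL}(Pq\|Pm_0)+\mathrm{KL}(Pm_0\|Pm_L).$$

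Combine this with $F(m_L)\le F(m_0)$, $\mathrm{KL}(p\|m_0)\le\log(1/\lambda)$ and $\log(1+x)\le\sqrt x$:

$$\mathrm{KL}(Pm_0\|Pm_L)\le\lambda\int Pp\,\log\Big(1+\frac{(1-\lambda)Pq}{\lambda Pp}\Big)\le\frac b2 .$$

Pinsker's inequality gives $(1-\lambda)\,\mathrm{TV}(Pq,Pq_L)\le\sqrt b/2$. The claim follows from $\mathrm{TV}(q_L,p)\ge\mathrm{TV}(Pq_L,Pp)$ and $\mathrm{TV}(Pq,Pp)\ge1-b$. ∎

*Proof of Corollary 5.* In both cases $p$ satisfies LSI($C$), and $\log(q/p)/\mathrm{KL}(q\|p)\to1$ in $q$-probability. Suppose $\log L\ge(1+\eta)\kappa\,\mathrm{KL}(q\|p)$, and choose $\theta<1$ with $\theta^3(1+\eta)>1$. Then the right side of (13), with $\xi=0$, tends to $0$. This proves both upper bounds.

For the lower bound in (i), Gaussian convolution is injective, so $b=\bar b^{\,d}$ for some $\bar b<1$. Also $\mathrm{TV}(q,p)\ge1-b$. Proposition 4(i) then gives $L_{1/2}\ge(1/2-b)/\omega=e^{\Omega(d)}$.

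For the lower bound in (ii), repeat the derivation of (18) with half-spaces orthogonal to $z$. Take $\delta=1$, $\xi=0$ and $x_*=|z|/(1+\eta)$, so that $\Lambda=\kappa\,\mathrm{KL}(q\|p)/(1+\eta)^2$. Then $\mathrm{TV}(q_L,p)\to1$ whenever $L=o(e^\Lambda)$. Let $\eta\to0$. ∎
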